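\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OO}{\mathcal O}
\newcommand{\VV}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\Sy}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\AutV}{\operatorname{Aut}(\VV)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{Limits of commutation principles for spectral norms on automorphism orbits of Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
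\maketitle

\begin{quote}{\small
\textbf{Abstract}.

Jeong and Sossa showed that a local minimizer or maximizer of $F(x-a)$ on an automorphism orbit of a Euclidean Jordan algebra operator commutes with $a$ whenever $F$ is a strictly convex spectral norm. We determine how well the global optimizers can be located by a condition that does not involve $F$, in the worst case over algebras of rank at most $n$, with $n$ large. For maximization, a two-level strong commutation rule selects one point that is within a factor $3$ of optimal for all spectral norms. This constant is a sharp threshold: any fixed factor below $3$ requires $n^{\Omega(1)}$ candidate points, and it requires $n^{\Omega(1)}$ evaluations of $F$ and its subdifferential by any randomized algorithm. For minimization, the best factor attainable by one point is $(1-o(1))\sqrt n$, and every fixed factor requires $n^{\Omega(1)}$ evaluations. For both problems, exact optimality takes precisely $\lfloor n/2\rfloor!$ candidates, and a factor $1+\eps$ with $1/n\le\eps\le1$ takes $n^{\Theta(1/\sqrt\eps)}$. The lower bounds use nonsimple algebras. As in the work of Jeong and Sossa, spectral norms need not be invariant under sign changes of individual eigenvalues.

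\bigskip

{\it Mathematics Subject Classification}: 17C20, 15A42, 90C26, 90C60

{\it Keywords}: Euclidean Jordan algebra, commutation principle, automorphism orbit, strictly convex norm, oracle lower bound.
}\end{quote}

\section{Introduction}

Commutation principles, introduced in Euclidean Jordan algebras by Ram\'irez, Seeger and Sossa \cite{RSS}, restrict the position of an optimizer by using only the symmetry of the problem. Gowda and Jeong \cite{GJ} found that invariance under automorphisms is enough symmetry for this purpose, and Jeong and Sossa \cite{JS} treated nonsmooth objectives. One of the two model problems of \cite{JS} is
\begin{equation}\label{problem}
\left\{\begin{array}{ll}
{\rm Minimize/Maximize}& F(x-a)\\
\text{subject to}& x\in\OO_b:=\{Xb: X\in\AutV\},
\end{array}\right.
\end{equation}
where $\VV$ is a Euclidean Jordan algebra, $a,b\in\VV$, and $F$ is a strictly convex spectral norm (definitions are recalled in Section\,\ref{sec:back}). For this problem their result is the following.

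\begin{theorem}[\cite{JS}]\label{th:JS}
Every local solution of \eqref{problem} operator commutes with $a$.
\end{theorem}

The conclusion does not mention $F$. In a simple algebra it can be strengthened until it solves the problem. Indeed, Massey, Rios and Sossa \cite[Theorem\,6.1]{MRS}, extending a theorem of Massey, Rios and Stojanoff \cite{MRSt} on Hermitian matrices, proved that local minimizers then strongly operator commute with $a$, that local maximizers strongly operator commute with $-a$, and that both are global. Thus one point is optimal for all norms at once.

In a general algebra strong commutation can fail; see \cite[Example\,3.6]{Jeong} and \cite[Example\,4.2]{MRS}. These examples exclude one particular improvement of Theorem\,\ref{th:JS}. They leave open whether another condition could determine the solutions, reduce them to a short list, or at least give a good approximation. The purpose of this paper is to answer these questions. The difficulty already appears in rank four.

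\begin{example}\label{ex:small}
Let $\Sy^r$ be the algebra of real symmetric matrices of order $r$. In $\Sy^2\times\Sy^2$ take $a=(-5I,-3I)$ and $b=(\Diag(2,-2),0)$. All points of $\OO_b$ operator commute with $a$. The orbit has two components, on which $x-a$ has the eigenvalues $(7,3,3,3)$ and $(5,5,5,1)$. These vectors have the same Euclidean length. Let $F_j$ be the Euclidean norm plus the sum of the $j$ largest absolute values of the eigenvalues. Then the minimizers for $F_1$ are the maximizers for $F_3$, and conversely.
\end{example}

We call $(\VV,a,b)$ an \emph{instance}. For $\alpha\ge1$, a point $\bx\in\OO_b$ is an \emph{$\alpha$-solution} for $F$ of the minimization problem, respectively of the maximization problem, if
\[
F(\bx-a)\le\alpha\min_{x\in\OO_b}F(x-a),\qquad\text{respectively}\qquad \alpha F(\bx-a)\ge\max_{x\in\OO_b}F(x-a).
\]

\begin{definition}\label{def:N}
An \emph{$\alpha$-list} is a subset of $\OO_b$ that contains an $\alpha$-solution for every strictly convex spectral norm. We write $N_{\min}(n,\alpha)$ for the least integer $N$ such that every instance of rank at most $n$ has an $\alpha$-list for minimization with at most $N$ points. The number $N_{\max}(n,\alpha)$ is defined in the same way.
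\end{definition}

The points that satisfy a necessary optimality condition not involving $F$ form a $1$-list. They still do so if one point is kept for each value of $\lambda(x-a)$. A lower bound on $N$ therefore limits every improvement of Theorem\,\ref{th:JS} of this kind. The general principles of \cite{JS} also use subgradients of the objective, so we allow for that information in a second definition.

\begin{definition}\label{def:Q}
Consider randomized adaptive algorithms that know the instance and have access to $F$ through an oracle which, given $y\neq0$, returns $F(y)$ and the whole subdifferential $\partial F(y)$. We write $Q_{\min}(n,\alpha)$ for the least integer $Q$ such that, for every instance of rank at most $n$, some algorithm making at most $Q$ calls returns, for each strictly convex spectral norm, an $\alpha$-solution of the minimization problem with probability at least $1/2$. The number $Q_{\max}(n,\alpha)$ is defined in the same way.
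\end{definition}

The point $y=0$ is excluded because $\partial F(0)$ determines $F$. Only calls are counted, not running time. Evaluating $F$ on a list shows that $Q\le N$, and both numbers are nonincreasing in $\alpha$. If only simple algebras were allowed, we would have $N=1$ and $Q=0$.

Our results, stated here for large $n$, are these:
\begin{itemize}
\item[-] Theorem\,\ref{th:max} gives a weakened form of strong commutation with $-a$ that can be met on every orbit and guarantees a $3$-solution of the maximization problem. Hence $N_{\max}(n,3)=1$. For each fixed $\alpha<3$, on the other hand, $Q_{\max}(n,\alpha)$ is at least a positive power of $n$.

\item[-] Theorem\,\ref{th:min} shows that minimization has no such rule. One point can guarantee the factor $\sqrt n$ and asymptotically nothing better. Moreover, $N_{\min}(n,\alpha)=n^{\Theta(1/\log\alpha)}$ for $2\le\alpha\le\sqrt n/2$, and $Q_{\min}(n,\alpha)$ is at least a positive power of $n$ for each fixed $\alpha$.

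\item[-] Theorem\,\ref{th:fine} shows, for both problems, that $N(n,1)=\lfloor n/2\rfloor!$. It also determines $\log N(n,1+\eps)$ and $\log Q(n,1+\eps)$ up to absolute constant factors for all $0<\eps\le1$.
\end{itemize}

In combinatorial optimization, lists that serve many objectives are called portfolios. For minimization of monotone symmetric norms over an arbitrary set of nonnegative vectors in $\R^n$, Gupta, Moondra and Singh \cite{GMS}, building on Chakrabarty and Swamy \cite{CS}, obtained portfolios of size $n^{O(1/\eps)}$ for the factor $1+\eps$. They also constructed sets that need $n^{\Omega(1/\log\log n)}$ points for a logarithmic factor, and scheduling instances on which one point loses a factor $\Omega(\sqrt n)$. From this literature we take the ideas of classifying vectors by their partial sums, of using geometrically separated scales, and of playing the $\ell_1$ norm against the $\ell_\infty$ norm. Its lower bounds do not apply to \eqref{problem}, because the vectors $\lambda(x-a)$ cannot be prescribed freely.

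Section\,\ref{sec:back} collects the background and the tools for lower bounds. Section\,\ref{sec:thr} proves the results on maximization and on minimization, in that order. Section\,\ref{sec:fine} deals with exact and nearly exact solutions. Two auxiliary proofs are placed in the Appendix.

\section{Notation and background}\label{sec:back}

The letters $c,C,n_0$ denote positive absolute constants, which may change from line to line, unless a dependence is indicated. Logarithms are natural and $\one$ is the vector of ones.

\subsection{Spectral norms and majorization}

We refer to \cite{FK} for Euclidean Jordan algebras. Let $\VV$ have rank $r$ and carry the trace inner product. For $x\in\VV$, the vector $\lambda(x)\in\R^r$ lists the eigenvalues in nonincreasing order, and $s(x)$ lists their absolute values in nonincreasing order. Thus $\norm x=\norm{\lambda(x)}=\norm{s(x)}$. Two elements \emph{operator commute} if they have spectral decompositions in a common Jordan frame. They \emph{strongly operator commute} if the frame can be ordered so that both lists of coefficients are nonincreasing.

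A function on $\VV$ is \emph{spectral} if it equals $f\circ\lambda$ with $f$ permutation invariant. It is a norm exactly when $f$ is a norm. We call $f$ and $f\circ\lambda$ \emph{absolute} if $f$ is also invariant under sign changes of the coordinates. A norm $F$ is \emph{strictly convex} if $F(x)=F(y)=1$ and $F(x+y)=2$ force $x=y$. By the equality case of the Euclidean triangle inequality,
\begin{equation}\label{strict}
G+\theta\norm{\cdot}\ \text{ is a strictly convex spectral norm}
\end{equation}
for every spectral seminorm $G$ and every $\theta>0$.

For $u,v\in\R^r$ we write $u\prec v$ if $u$ is a convex combination of permutations of $v$. Equivalently, $u$ and $v$ have the same sum and, for every $j$, the sum of the $j$ largest entries of $u$ is at most that of $v$ \cite{MOA}. This relation is preserved by concatenation, and it implies $f(u)\le f(v)$ for every convex permutation invariant $f$. The inequalities of Lidskii and Ky Fan,
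\begin{equation}\label{lidskii}
\lambda(x)-\lambda(y)\prec\lambda(x-y),\qquad \lambda(x+y)\prec\lambda(x)+\lambda(y),
\end{equation}
hold in every Euclidean Jordan algebra; see \cite[Theorem\,5.1]{JJL} and \cite[Section\,3]{MRS}. In each of them the two sides agree up to order when $x$ and $y$ strongly operator commute. By \eqref{lidskii}, $f\circ\lambda$ is sublinear whenever $f$ is sublinear and permutation invariant.

\subsection{Automorphism orbits and short lists}

Write $\VV=\VV_1\times\dots\times\VV_m$ with simple factors. An automorphism permutes isomorphic factors and applies an automorphism in each factor \cite[Theorem\,5.1]{GJ}. The automorphisms of a simple algebra act transitively on its ordered Jordan frames \cite[Theorem\,IV.2.5]{FK}. Consequently,
\begin{equation}\label{orbit}
\OO_b=\bigcup_\sigma\OO_b^\sigma,\qquad \OO_b^\sigma:=\{x:\lambda(x_i)=\lambda(b_{\sigma(i)})\text{ for all }i\},
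\end{equation}
where $\sigma$ runs over the permutations with $\VV_{\sigma(i)}\cong\VV_i$ for all $i$. Note that $\tr(x-a)$ is constant on $\OO_b$.

\begin{proposition}\label{pr:finite}
For either problem, an instance of rank at most $n$ has a $1$-list of at most $\lfloor n/2\rfloor!$ points, all of which operator commute with $a$.
\end{proposition}
\begin{proof}
In $\OO_b^\sigma$ choose a point whose $i$th component strongly operator commutes with $a_i$ for every $i$; for maximization use $-a_i$. By \eqref{lidskii} in each factor, this point is optimal on $\OO_b^\sigma$ for every spectral norm. The factors of rank one form an algebra $\R^p$. By \eqref{lidskii} in $\R^p$, it suffices to use one permutation of these factors, namely one that orders the entries of $b$ like those of $a$, respectively $-a$. There are at most $\lfloor n/2\rfloor$ other factors.
\end{proof}

For positive integers $n,k$ put $B(n,k):=\log\binom{n+k}{k}$. Then $B(n,k)\ge\log(n+1)$, and
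\begin{equation}\label{binom}
k\log(1+n/k)\le B(n,k)\le k\big(1+\log(1+n/k)\big).
\end{equation}
The same holds with $n$ and $k$ exchanged. The next result thins out the list of Proposition\,\ref{pr:finite}. It is proved in the Appendix.

\begin{proposition}\label{pr:upper}
Let $n\ge2$ and let $N$ stand for $N_{\min}$ or $N_{\max}$.
\begin{itemize}
\item[$(a)$] $\log N(n,1+k^{-2})\le C\,B(n,k)$ for every integer $k\ge1$.
\item[$(b)$] $\log N(n,\alpha)\le C(1+\log n/\log\alpha)$ for every $\alpha\ge2$.
\end{itemize}
\end{proposition}

\subsection{Tools for lower bounds}

We use a standard method of oracle complexity: the objective is changed on a small hidden set. See \cite{BGKKLS} for its use with convex bodies.

\begin{definition}\label{def:hard}
An instance is \emph{$(\alpha,K)$-hard} for minimization, respectively maximization, if there are a finite nonempty set $\Omega$, strictly convex spectral norms $F_0$ and $F_\omega$, and relatively closed sets $C_\omega\subseteq\VV\setminus\{0\}$, for $\omega\in\Omega$, such that:
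\begin{itemize}
\item[{\rm(H1)}] $F_\omega=F_0$ outside $C_\omega$;
\item[{\rm(H2)}] each point lies in $C_\omega$ for at most $|\Omega|/K$ indices $\omega$;
\item[{\rm(H3)}] for every $\omega$, with extrema taken over $x\in\OO_b$,
\[
\alpha\min F_\omega(x-a)<\min F_0(x-a),\quad\text{resp.}\quad \max F_\omega(x-a)>\alpha\max F_0(x-a).
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:needle}
If an instance of rank at most $n$ is $(\alpha,K)$-hard, then $N(n,\alpha)\ge K$ and $Q(n,\alpha)\ge K/2-1$ for the corresponding problem.
\end{lemma}
\begin{proof}
If $x$ is an $\alpha$-solution for $F_\omega$, then $F_\omega(x-a)\ne F_0(x-a)$ by (H3), so $x-a\in C_\omega$. The first bound now follows from (H2).

Take an algorithm making at most $Q$ calls, fix its random choices, and run it on $F_0$. Let $x$ be the output. Suppose that neither $x-a$ nor any queried point lies in $C_\omega$. Then $F_\omega$ and $F_0$ agree near each queried point. The run on $F_\omega$ is therefore the same, and it fails. By (H2), the algorithm succeeds for at most a fraction $(Q+1)/K$ of the indices. Averaging over the random choices gives $(Q+1)/K\ge1/2$.
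\end{proof}

Only (H3) involves $a$ and $b$, and it consists of finitely many strict inequalities between continuous functions of $(a,b)$. Hardness thus survives small perturbations. In particular, $a$ and $b$ may be taken with simple eigenvalues in all the hard instances below.

For a nonnegative nonincreasing unit vector $z\in\R^r$ and $0<\gamma<1$, let
\[
C(z,\gamma):=\{y\in\VV\setminus\{0\}:\ip{s(y)}{z}\ge\gamma\norm y\}.
\]
The following lemma, proved in the Appendix, changes the Euclidean norm on this set only.

\begin{lemma}\label{lem:bump}
Let $\gamma<\gamma'<1$. There are strictly convex absolute spectral norms $F^+$ and $F^-$ that equal $\norm\cdot$ outside $C(z,\gamma)$ and satisfy $F^+(y)\ge\norm y/\gamma'$ and $F^-(y)\le\gamma'\norm y$ whenever $s(y)=\norm y z$.
\end{lemma}

Condition (H2) will be checked with Hoeffding's inequality \cite{Hoeffding}: if $\xi_1,\dots,\xi_L$ are independent and take values in intervals of lengths $d_1,\dots,d_L$, then for $t>0$
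\begin{equation}\label{hoeffding}
\Pr\Big[\sum_\ell(\xi_\ell-\mathbb E\xi_\ell)\ge t\Big]\le\exp\Big(-2t^2\Big/\sum_\ell d_\ell^2\Big).
\end{equation}

\section{Sharp approximation thresholds}\label{sec:thr}

The main constructions of this section depend on integers $q\ge2$, $R\ge4$ and $L\ge1$. Put
\[
J_\ell:=\{(\ell-1)q+1,\dots,\ell q\},\qquad \Omega:=J_1\times\dots\times J_L,
\]
and write $j\in\omega$ if $j$ is an entry of $\omega\in\Omega$. For $j\ge0$, in any dimension at least $R^{2j}$, let $w_j$ be the vector whose first $R^{2j}$ entries equal $R^{-j}$ and whose other entries vanish. Then
\begin{equation}\label{gram}
\ip{w_i}{w_j}=R^{-|i-j|},\qquad \sum_{i\ne j}R^{-|i-j|}\le\frac2{R-1}.
\end{equation}
On an algebra of rank at least $R^{2j}$ define
\[
\mu_j(y):=\ip{w_j}{\lambda(y)},\qquad \nu_j(y):=\ip{w_j}{s(y)}.
\]
The function $\mu_j$ is spectral and sublinear, $\nu_j$ is an absolute spectral norm, and $|\mu_j|\le\nu_j\le\norm\cdot$.

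\subsection{The maximization case}

An orbit need not contain a point that strongly operator commutes with $-a$. We ask instead for strong commutation inside each simple factor, and for matching order of the traces among isomorphic factors.

\begin{definition}\label{def:aligned}
Two elements $x,y\in\VV_1\times\dots\times\VV_m$ are \emph{aligned} if $x_i$ and $y_i$ strongly operator commute for every $i$, and
\[
(\tr x_i-\tr x_j)(\tr y_i-\tr y_j)\ge0\quad\text{whenever }\VV_i\cong\VV_j.
\]
\end{definition}

By \eqref{orbit}, every orbit contains a point aligned with $-a$. It is found by sorting the traces and then using an ordered spectral decomposition of each $-a_i$.

\begin{theorem}\label{th:max}
The following statements hold.
\begin{itemize}
\item[$(a)$] If $\bx\in\OO_b$ is aligned with $-a$, then $F(x-a)\le3F(\bx-a)$ for all $x\in\OO_b$ and all spectral norms $F$. In particular, $N_{\max}(n,3)=1$.
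\item[$(b)$] For every $\alpha\in[1,3)$ there are $c(\alpha)>0$ and $n_0(\alpha)$ such that
\[
N_{\max}(n,\alpha)\ge Q_{\max}(n,\alpha)\ge n^{c(\alpha)}\quad\text{for all }n\ge n_0(\alpha).
\]
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$ Put $a':=-a$ and $y:=\bx+a'$. Let $r_i$ be the rank of $\VV_i$, and let $Z:\VV\to\VV$ replace each component $x_i$ by $(\tr x_i)/r_i$ times the unit of $\VV_i$. For $X\in\AutV$ we have
\begin{equation}\label{three}
X\bx+a'=X(\bx+Za')+(Z\bx+a')-(Z\bx+XZa').
\end{equation}
It suffices to show that each of the three terms has norm at most $F(y)$. A comparison of partial sums of nonincreasing vectors gives
\[
\lambda(\bx_i)+\frac{\tr a_i'}{r_i}\one\prec\lambda(\bx_i)+\lambda(a_i')=\lambda(y_i).
\]
Hence $\lambda(\bx+Za')\prec\lambda(y)$. Since $X$ preserves eigenvalues, this settles the first term. Exchanging $\bx$ and $a'$ settles the second.

For the third term, fix an isomorphism class of factors. Let $u$ and $v$ be the vectors of the numbers $(\tr\bx_i)/r_i$ and $(\tr a_i')/r_i$ in this class. On these factors, the eigenvalues of $Z\bx+XZa'$ are the entries of $u+Pv$ for some permutation matrix $P$, and those of $Zy$ are the entries of $u+v$. In both cases each entry is repeated $r_i$ times. The vectors $u$ and $v$ are similarly ordered, so $u+Pv\prec u+v$. Therefore
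\[
\lambda(Z\bx+XZa')\prec\lambda(Zy)\prec\lambda(y),
\]
where the last relation holds because every vector majorizes the constant vector with the same sum.

$(b)$ Choose $q$ with $\alpha(1+12/q)<3$ and put $R:=4q+1$. Let
\[
\VV:=\prod_{\ell=1}^L\big(\Sy^{r_\ell}\big)^q,\qquad r_\ell:=R^{2q\ell},
\]
and index the factors of the $\ell$th group by $J_\ell$. The rank is at most $2qR^{2qL}\le R^{3qL}$. For $j\in J_\ell$ put $W_j:=\Diag(w_j)\in\Sy^{r_\ell}$ and $a_j:=-W_j$. Let $b$ equal $H_\ell:=\sum_{j\in J_\ell}W_j$ in one factor of the $\ell$th group and zero in the others.

We first estimate $y=x-a$ for $x\in\OO_b$. The orders $r_\ell$ are distinct, so there are $\sigma\in\Omega$ and orthogonal matrices $U_\ell$ such that $x$ equals $U_\ell H_\ell U_\ell^T$ in factor $\sigma_\ell$ and vanishes elsewhere. Thus $y=\sum_{i=1}^{qL}y^{(i)}$, where for $i\in J_\ell$ the element $y^{(i)}$ is the sum of $W_i$ placed in factor $i$ and $U_\ell W_iU_\ell^T$ placed in factor $\sigma_\ell$. By sublinearity and \eqref{gram}, $\mu_j(y^{(i)})\le2R^{-|i-j|}$. If $j\notin\sigma$, the two parts of $y^{(j)}$ lie in different factors, and then $\mu_j(y^{(j)})=1$. All eigenvalues of $y$ are nonnegative and $4/(R-1)=1/q$, so for $1\le j\le qL$
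\begin{equation}\label{muest}
\mu_j(-y)\le0,\qquad \nu_j(y)=\mu_j(y)\le\begin{cases}2+1/q&\text{if }j\in\sigma,\\ 1+1/q&\text{if }j\notin\sigma.\end{cases}
\end{equation}

Next we define the norms. Put $\nu:=\max_{1\le j\le qL}\nu_j$ and
\[
G_\omega:=\frac1L\sum_{j\in\omega}\mu_j,\qquad G_0:=\frac1{qL}\sum_{j=1}^{qL}\mu_j+\frac\nu q,\qquad \tau(y):=\frac{\tr y}{2\tr(b-a)}.
\]
The linear function $\tau$ equals $1/2$ on $\OO_b-a$. For a spectral sublinear function $G$ let
\[
[G](y):=\max\{G(y)-\tau(y),\ G(-y)+\tau(y)\}.
\]
This function is spectral, sublinear and even, so it is a seminorm. With $\theta:=1/(q\norm a+q\norm b)$, set
\[
F_0:=[G_0]+\theta\norm\cdot,\qquad F_\omega:=[\max\{G_0,G_\omega\}]+\theta\norm\cdot.
\]
These are strictly convex spectral norms by \eqref{strict}. Condition (H1) holds with
\[
C_\omega:=\{y\ne0: G_\omega(y)\ge G_0(y)\ \text{ or }\ G_\omega(-y)\ge G_0(-y)\}.
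\]

Fix any $y\ne0$ and draw $\omega$ uniformly from $\Omega$. The variables $\mu_{\omega_\ell}(y)$ are independent and lie in $[-\nu(y),\nu(y)]$, and $G_0(y)=\mathbb E\,G_\omega(y)+\nu(y)/q$. Applying \eqref{hoeffding} to $y$ and to $-y$, we obtain (H2) with $K=\frac12\exp(L/(2q^2))$.

For $y\in\OO_b-a$, estimate \eqref{muest} gives $\nu(y)\le3$, then $G_0(y)\le1+5/q$ and $G_0(-y)\le3/q$. Hence
\[
\max_{x\in\OO_b}F_0(x-a)\le\frac12+\frac6q.
\]
Now let $x\in\OO_b$ have $H_\ell$ in factor $\omega_\ell$ for every $\ell$. For $j=\omega_\ell$, the diagonal matrix $H_\ell+W_j$ has $R^{2j}$ entries that are at least $2R^{-j}$, so $\mu_j(x-a)\ge2$. Thus $F_\omega(x-a)\ge3/2$, and (H3) follows from the choice of $q$.

Taking $L=\lfloor\log n/(3q\log R)\rfloor$ and applying Lemma\,\ref{lem:needle} completes the proof.
\end{proof}

The proof of $(b)$ uses norms that are not absolute. If $\mu_j$ is replaced by $\nu_j$ and $\tau$ by zero, the norms become absolute, and the two values compared in (H3) become $1+6/q$ and $2$. So $(b)$ holds within the smaller class of absolute norms for every $\alpha<2$. We do not determine where in $[2,3]$ the threshold for that class lies.

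\subsection{The minimization case}

Here we encode a path problem in an orbit. Let $\PP\subset\R^r$ be a finite set containing $0$ and the first coordinate vector $\ee$. A \emph{route} is a sequence $0=u_0,u_1,\dots,u_t=\ee$ of distinct points of $\PP$. Its \emph{step vector} $\Delta$ is the concatenation of the differences $u_i-u_{i-1}$, padded with zeros to length $r(|\PP|-1)$.

\begin{lemma}\label{lem:route}
There are $a,b\in(\Sy^r)^{|\PP|-1}$ with the following properties.
\begin{itemize}
\item[$(a)$] The step vector of every route is a permutation of $\lambda(x-a)$ for some $x\in\OO_b$.
\item[$(b)$] For every $x\in\OO_b$ there is a route such that $f(\Delta)\le f(\lambda(x-a))$ for all absolute permutation invariant norms $f$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $d\in\R^r$ so that $u+d$ is decreasing for every $u\in\PP$. Let the components of $a$ be $\Diag(u+d)$ for $u\ne\ee$, and let those of $b$ be $\Diag(u+d)$ for $u\ne0$. The permutations in \eqref{orbit} then correspond to the bijections $\sigma:\PP\setminus\{\ee\}\to\PP\setminus\{0\}$.

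Given a route, let $\sigma(u_{i-1})=u_i$ and let $\sigma$ fix the points off the route. The components $x_u:=\Diag(\sigma(u)+d)$ give $(a)$.

Let $x\in\OO_b^\sigma$. Since $\sigma$ is injective and omits the value $0$, the points $0,\sigma(0),\sigma^2(0),\dots$ are distinct, so they end at $\ee$ and form a route. By \eqref{lidskii}, the concatenation of all the vectors $\sigma(u)-u$ is majorized by $\lambda(x-a)$. Replacing entries by zeros does not increase an absolute norm, which gives $(b)$.
\end{proof}

For positive integers $M,h$ and a nonzero vector $v\in\{0,1\}^r$ with $v_1=0$, define the \emph{arch}
\[
A(v,M,h):=\frac1M\Big(\{iv,\ M\ee+iv:0\le i\le h\}\cup\{i\ee+hv:0\le i\le M\}\Big),
\]
where $i$ is an integer. It has $2h+M+1$ points. Walking along it is a route with $2h$ steps $\pm v/M$ and $M$ steps $\ee/M$. In a union of arches, a point whose first coordinate is neither $0$ nor $1$ lies on the \emph{top} of one of them, that is, it has the form $(i\ee+hv)/M$. Therefore,
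\begin{equation}\label{dichotomy}
\text{every route has $\norm\Delta_\infty\ge1$ or visits the top of an arch.}
\end{equation}

\begin{theorem}\label{th:min}
The following statements hold.
\begin{itemize}
\item[$(a)$] In rank at most $n$, a minimizer of $\norm{x-a}$ on $\OO_b$ is a $\sqrt n$-solution of the minimization problem for every spectral norm. Conversely, $N_{\min}(n,\alpha)\ge2$ if $n\ge n_0$ and $1\le\alpha\le\sqrt n-Cn^{1/4}$.
\item[$(b)$] If $n\ge n_0$ and $2\le\alpha\le\sqrt n/2$, then $n^{c/\log\alpha}\le N_{\min}(n,\alpha)\le n^{C/\log\alpha}$.
\item[$(c)$] For every $\alpha\ge1$ there is $n_0(\alpha)$ such that $Q_{\min}(n,\alpha)\ge n^{c/\alpha^4}$ for all $n\ge n_0(\alpha)$.
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$ Let $F=f\circ\lambda$. By John's theorem \cite{John}, the ellipsoid of maximal volume in the unit ball of $f$ is unique, and its norm $g$ satisfies $f\le g\le\sqrt n f$. Uniqueness makes $g$ permutation invariant, so $g(u)^2=\beta_1\norm u^2+\beta_2\ip\one u^2$ for some $\beta_1>0$ and $\beta_2\in\R$. Since $\tr(x-a)$ is constant on $\OO_b$, a minimizer $\bx$ of $\norm{x-a}$ also minimizes $g(\lambda(x-a))$. Hence $F(\bx-a)\le g(\lambda(x-a))\le\sqrt nF(x-a)$ for all $x\in\OO_b$.

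For the converse, let
\[
r:=\lfloor n^{1/4}\rfloor,\quad M:=\lfloor\sqrt n\rfloor,\quad h:=\lfloor(n/r-M)/2\rfloor,\quad v:=(0,1,\dots,1)\in\R^r,
\]
and apply Lemma\,\ref{lem:route} to $A(v,M,h)$. The rank is $r(2h+M)\le n$. The route with one step has $\norm\Delta_1=1$, and the walk along the arch has $\norm\Delta_\infty=1/M$. By \eqref{dichotomy}, every $x\in\OO_b$ satisfies
\[
\norm{\lambda(x-a)}_\infty\ge1\quad\text{or}\quad\norm{\lambda(x-a)}_1\ge2h(r-1)/M.
\]
Thus every point loses at least the factor $\beta:=\min\{M,2h(r-1)/M\}$ for one of these two norms. If $\alpha<\beta$, no point is an $\alpha$-solution for both, even after a sufficiently small multiple of $\norm\cdot$ is added to make them strictly convex. Finally, $2h(r-1)\ge n-n/r-r(M+2)$ gives $\beta\ge\sqrt n-O(n^{1/4})$.

\smallskip
Parts $(b)$ and $(c)$ use the same construction. For $1\le\ell\le L$ let
\[
\PP_\ell:=\bigcup_{j\in J_\ell}A(v_j,R^j,R^{2j})\subset\R^{q+\ell},
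\]
where the $v_j$, $j\in J_\ell$, are distinct coordinate vectors different from $\ee$. Take the product of the $L$ instances given by Lemma\,\ref{lem:route}. Their matrix orders are distinct, so the orbit is the product of their orbits. The rank is at most
\[
(q+L)\sum_{j=1}^{qL}3R^{2j}\le4(q+L)R^{2qL}\le R^{3qL}.
\]
For $x\in\OO_b$, let $y^{[\ell]}$ be the part of $x-a$ in the $\ell$th instance. We claim that
\begin{equation}\label{forced}
\nu_j(y^{[\ell]})\ge1\quad\text{for some }j\in J_\ell\cup\{0\}.
\end{equation}
Consider the route given by Lemma\,\ref{lem:route}$(b)$. If $\norm\Delta_\infty\ge1$, take $j=0$. Otherwise the route visits the top of the arch with some index $j\in J_\ell$. Its $v_j$-coordinate then goes from $0$ to $R^j$ in steps that are integer multiples of $R^{-j}$. Either at least $R^{2j}$ of these steps are nonzero, or fewer than $R^{2j}$ steps have total length at least $R^j$. In both cases the $R^{2j}$ largest absolute entries of $\Delta$ sum to at least $R^j$. This proves \eqref{forced}.

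For $\omega\in\Omega$, walk along the arch with index $\omega_\ell$ in each $\PP_\ell$. We obtain $y^\omega\in\OO_b-a$ such that the nonzero entries of $s(y^\omega)$ are the numbers $R^{-j}$, $j\in\omega$, with multiplicities $2R^{2j}+R^j\le3R^{2j}$. Therefore
\begin{equation}\label{special}
2L\le\norm{y^\omega}^2\le3L,\qquad \ip{u}{s(y^\omega)}\le3\sum_{j\in\omega}\ip{u}{w_j}
\end{equation}
for every nonnegative nonincreasing vector $u$.

\smallskip
$(b)$ The upper bound is Proposition\,\ref{pr:upper}$(b)$. For the lower bound take $q=2$, $R=\lfloor6\alpha\rfloor+2$, and
\[
F_\omega:=\max\{\nu_j:0\le j\le2L,\ j\notin\omega\}+\theta\norm\cdot.
\]
By \eqref{gram} and \eqref{special}, $\nu_j(y^\omega)\le6/(R-1)<1/\alpha$ for $j\notin\omega$. For small $\theta>0$, every $\alpha$-solution $x$ for $F_\omega$ therefore has $\nu_j(x-a)<1$ for all these $j$. If $x$ were an $\alpha$-solution for both $F_\omega$ and $F_{\omega'}$ with $\omega_\ell\ne\omega'_\ell$, we would have $\nu_j(y^{[\ell]})\le\nu_j(x-a)<1$ for all $j\in J_\ell\cup\{0\}$, contrary to \eqref{forced}. Hence $N_{\min}(n,\alpha)\ge2^L$ with $L=\lfloor\log n/(6\log R)\rfloor$. Part $(a)$ also gives $N_{\min}(n,\alpha)\ge2$. The claim follows because $\max\{1,L\}\ge\log n/(12\log R)$ and $R\le\alpha^4$.

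\smallskip
$(c)$ Take $R=4$, $q=\lfloor108\alpha^2\rfloor+1$ and $\gamma=6/\sqrt q$. Then $\sqrt3\,\alpha\gamma<1$, and we can choose $\gamma'>\gamma$ with $\sqrt3\,\alpha\gamma'<1$. Let $F_0:=\norm\cdot$, $z_\omega:=s(y^\omega)/\norm{y^\omega}$ and $C_\omega:=C(z_\omega,\gamma)$. Let $F_\omega$ be the norm $F^-$ of Lemma\,\ref{lem:bump} for $z_\omega$, so that (H1) holds. By \eqref{forced}, $\norm{x-a}\ge\sqrt L$ on $\OO_b$, whereas $\alpha F_\omega(y^\omega)\le\alpha\gamma'\sqrt{3L}<\sqrt L$. This is (H3).

To check (H2), let $\norm y=1$. The Gram matrix in \eqref{gram} has row sums at most $2$, so $\sum_{j=1}^{qL}\nu_j(y)^2\le2$. Draw $\omega$ uniformly and put $S:=\sum_\ell\nu_{\omega_\ell}(y)$ and $t:=\sqrt{2L/q}$. The Cauchy--Schwarz inequality gives $\mathbb ES\le t$. If $y\in C_\omega$, then \eqref{special} gives $3S\ge\gamma\sqrt{2L}=6t$, so $S-\mathbb ES\ge t$. The $\ell$th term of $S$ lies in $[0,\max_{j\in J_\ell}\nu_j(y)]$, and the squared lengths of these intervals sum to at most $2$. By \eqref{hoeffding}, condition (H2) holds with $K=\exp(2L/q)$. It remains to take $L=\lfloor\log n/(3q\log4)\rfloor$ in Lemma\,\ref{lem:needle}.
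\end{proof}

\section{Exact and nearly exact solutions}\label{sec:fine}

At high accuracy the two problems behave alike, and products of $\Sy^2$ suffice for the lower bounds. We generalize Example\,\ref{ex:small}. For $t,d\in\R^m$ with $t\ne0$, let
\begin{equation}\label{sphere}
\VV=(\Sy^2)^m,\qquad a_i=-t_iI,\qquad b_i=\Diag(d_i,-d_i).
\end{equation}
For $x\in\OO_b^\sigma$, the eigenvalues of $x-a$ are the numbers $t_i\pm d_{\sigma(i)}$. Hence $u^\sigma:=s(x-a)$ depends only on $\sigma$, and all these vectors have the same length $\varrho$, given by $\varrho^2=2\norm t^2+2\norm d^2$.

\begin{lemma}\label{lem:packing}
Let $\eps>0$. Suppose that there is a set of at least $K$ permutations in which any two distinct members satisfy $\norm{u^\sigma-u^{\sigma'}}^2>16\eps\varrho^2$. Then \eqref{sphere} is $(1+\eps,K)$-hard for both problems.
\end{lemma}
\begin{proof}
Put $z_\sigma:=u^\sigma/\varrho$ and $\gamma:=1/(1+2\eps)$. A unit vector $u$ with $\ip u{z_\sigma}\ge\gamma$ satisfies $\norm{u-z_\sigma}\le2\sqrt\eps$. So the sets $C(z_\sigma,\gamma)$ of the given permutations are disjoint. Take $F_0:=\norm\cdot$, which equals $\varrho$ on $\OO_b-a$, and use the norms of Lemma\,\ref{lem:bump} with $\gamma<\gamma'<1/(1+\eps)$.
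\end{proof}

\begin{theorem}\label{th:fine}
Let $(N,Q)$ stand for $(N_{\min},Q_{\min})$ or $(N_{\max},Q_{\max})$.
\begin{itemize}
\item[$(a)$] For $n\ge2$ we have $N(n,1)=\lfloor n/2\rfloor!$ and $Q(n,1)\ge\frac12\lfloor n/2\rfloor!-1$.
\item[$(b)$] Let $n\ge n_0$, $0<\eps\le1$ and $k:=\min\{\lceil\eps^{-1/2}\rceil,n^2\}$. Then
\[
\binom{n+k}{k}^{c}\le Q(n,1+\eps)\le N(n,1+\eps)\le\binom{n+k}{k}^{C}.
\]
In particular, both numbers are $n^{\Theta(1/\sqrt\eps)}$ for $1/n\le\eps\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$ The upper bound is Proposition\,\ref{pr:finite}. In \eqref{sphere} take $m=\lfloor n/2\rfloor$, $t_i=2mi$ and $d_i=i-1$. The pairs $t_i\pm d_{\sigma(i)}$ lie in disjoint intervals of positive numbers, so $u^\sigma$ determines $\sigma$. For small $\eps$, Lemma\,\ref{lem:packing} applies with $K=m!$, and Lemma\,\ref{lem:needle} gives the lower bounds.

$(b)$ If $\eps^{-1/2}\le n^2$, the upper bound follows from Proposition\,\ref{pr:upper}$(a)$. Otherwise it follows from $(a)$, because $\lfloor n/2\rfloor!\le n^n\le\binom{n+n^2}{n}$.

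For the lower bound put $\kappa:=\min\{\eps^{-1/2},n^2\}$, so that $k=\lceil\kappa\rceil$ and $\eps\le\kappa^{-2}$. If $\kappa<36$, then $B(n,k)\le36\log(n+1)$, and Theorems \ref{th:max}$(b)$ and \ref{th:min}$(c)$ with $\alpha=2$ suffice. In the two remaining cases we verify the hypothesis of Lemma\,\ref{lem:packing} with $\log K\ge cB(n,k)$. As $B(n,k)\ge\log(n+1)$, Lemma\,\ref{lem:needle} then gives the result for large $n$.

\smallskip
\emph{Case $36\le\kappa\le7000n$.} Put
\[
\delta:=\frac6\kappa\le\frac16,\qquad p:=\frac{1+3\delta}{1-3\delta},\qquad \Lambda:=\frac{\log(1+n\delta)}{16\delta},\qquad L:=\lfloor\Lambda\rfloor.
\]
The number $\Lambda$ increases with $\kappa$, so $\Lambda\ge\frac38\log(1+n/6)\ge1$ for large $n$. For $0\le\ell<L$ let $m_\ell:=\lceil p^{2\ell}\rceil$. Level $\ell$ consists of $2m_\ell$ factors. On these, $t$ takes each of the values $p^{-\ell}(1\pm\delta)$ exactly $m_\ell$ times, and $d$ takes each of the values $0$ and $2\delta p^{-\ell}$ exactly $m_\ell$ times. Since $\log p\le8\delta$ and $p^2-1\ge12\delta$, the rank is
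\[
4\sum_\ell m_\ell\le8\,\frac{p^{2L}-1}{p^2-1}\le\frac{8n\delta}{12\delta}\le n.
\]

In each level, assign the nonzero entries of $d$ either all to the larger or all to the smaller entries of $t$. The eigenvalues of that level are then the entries of
\[
p^{-\ell}\big(\one+\delta(3,-1,-1,-1)\big)\quad\text{or}\quad p^{-\ell}\big(\one+\delta(1,1,1,-3)\big),
\]
each repeated $m_\ell$ times. By the choice of $p$, every eigenvalue of level $\ell$ is at least every eigenvalue of level $\ell+1$. Each level therefore occupies fixed positions in $u^\sigma$. A level in which two assignments differ contributes $16\delta^2m_\ell p^{-2\ell}\ge16\delta^2$ to their squared distance. Also,
\[
\varrho^2=\sum_\ell m_\ell p^{-2\ell}(4+12\delta^2)\le9L.
\]
By \eqref{hoeffding}, a Hamming ball of radius $L/4$ in $\{0,1\}^L$ has at most $2^Le^{-L/8}$ points. A greedy choice gives at least $K:=e^{L/8}$ assignments that pairwise differ in more than $L/4$ levels. Their squared distances exceed $4L\delta^2\ge\frac49\delta^2\varrho^2\ge16\eps\varrho^2$. Finally,
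\[
\log K\ge\frac\Lambda{16}\ge c\kappa\log(1+n/\kappa)\ge cB(n,k),
\]
where the last step uses \eqref{binom} and $n/\kappa\ge1/7000$.

\smallskip
\emph{Case $7000n<\kappa\le n^2$.} Put $g:=\lfloor\kappa/(7n)\rfloor$ and $m:=g\lfloor n/(2g)\rfloor$. Then $1000\le g\le n/7$ and $n/4\le m\le n/2$. Let $t_i=2gi$, and let $d$ contain each of $0,\dots,g-1$ exactly $m/g$ times. The vector $d$ has at least $(g!)^{m/g}\ge(g/e)^m$ distinct rearrangements. At most $2^mg^{m/2}$ of them differ from a given one in at most $m/2$ places. Since $\sqrt g/(2e)\ge g^{1/4}$, a greedy choice gives at least $K:=g^{m/4}$ rearrangements that pairwise differ in more than $m/2$ places.

The pairs $t_i\pm d_{\sigma(i)}$ again lie in disjoint intervals of positive numbers. For two of the chosen rearrangements we thus have
\[
\norm{u^\sigma-u^{\sigma'}}^2=2\sum_i(d_{\sigma(i)}-d_{\sigma'(i)})^2>m.
\]
On the other hand, $\varrho^2\le10g^2m^3$ and $\kappa\ge14gm$, so $16\eps\varrho^2\le m$. Finally, $1+k/n\le8g$, and \eqref{binom} gives $B(n,k)\le2n\log g\le32\log K$.
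\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma\,\ref{lem:bump}.]
For $u\in\R^r$ let $\psi(u)$ be the maximum of $\ip{Pu}{z}$ over all signed permutation matrices $P$. Then $\psi(\lambda(y))=\ip{s(y)}z$. Put $f^+:=\max\{\norm\cdot,\psi/\gamma\}$ and let $f^-$ be its dual norm. Both norms are absolute and permutation invariant, and $f^-\le\norm\cdot\le f^+$.

If $\psi(u)<\gamma\norm u$, then $f^+(u)=\norm u$ and $f^-(u)\ge\ip uu/f^+(u)=\norm u$. So both norms equal $\norm u$ at such a point. Moreover $f^+(z)=1/\gamma$, and $f^-(z)\le\gamma$ because $\ip zu\le\psi(u)\le\gamma f^+(u)$ for all $u$. By \eqref{strict}, the norms $F^\pm:=(1-\theta)f^\pm\circ\lambda+\theta\norm\cdot$ have the required properties for small $\theta>0$.
\end{proof}

For Proposition\,\ref{pr:upper} we need Bronshtein's theorem \cite{Bronshtein} in one variable: for $0<\eta\le1$, the concave $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be partitioned into at most $\exp(C\eta^{-1/2})$ classes of diameter at most $\eta$. Here and below, diameters refer to the supremum norm.

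\begin{lemma}\label{lem:entropy}
Let $1\le h\le n$. Let $\GG$ be the set of concave sequences $g:\{1,\dots,h\}\to\R$ with $|g(h)|\le1$ and $|g(i)-g(j)|\le|\log(i/j)|$ for all $i,j$. Then $\GG$ can be partitioned into $M$ classes of diameter at most $D$, where
\begin{itemize}
\item[$(a)$] $\log M\le CB(n,k)$ if $D=1/(4k^2)$ with $k$ a positive integer;
\item[$(b)$] $\log M\le C(1+D^{-1}\log n)$ if $D\ge1/4$.
\end{itemize}
\end{lemma}
\begin{proof}
$(a)$ Put $\eta:=D/2=1/(8k^2)$. For each power of two $p\le h$, including $p=1$, we record two things. The first is the integer $\lfloor g(p)/\eta\rfloor$. The second is the class of
\[
\phi(i):=g(p+i)-g(p),\qquad 0\le i\le\min\{p,h-p\},
\]
in a partition of such sequences into classes of diameter at most $\eta$. Two members of $\GG$ with the same records differ by at most $D$.

We count the records from the largest $p$ downwards. For the largest $p$ we have $|g(p)|\le2$, and afterwards $|g(p)-g(2p)|\le1$. So the first record has $O(k^2)$ possible values at each stage. The sequence $\phi$ is concave, starts at $0$, and has increments of absolute value at most $1/p$.

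If $p>k$, interpolate $\phi$ linearly in the variable $i/p$, and extend it to $[0,1]$ with its last slope (with slope zero if it has only one term). Bronshtein's theorem gives $e^{O(k)}$ classes.

If $p\le k$, classify $\phi$ by the integers $m_i:=\lfloor\phi(i)/\eta\rfloor$. We have $m_0=0$ and $|m_i-m_{i-1}|\le8k^2/p+1$. By concavity, the integers $\xi_i:=2m_i-m_{i-1}-m_{i+1}+1$ are nonnegative. There are fewer than $p$ of them, and by telescoping their sum is at most $16k^2/p+2+p\le19k^2/p$. Together with $m_1$ they determine all the $m_i$. The number of classes is therefore at most
\[
Ck^2\binom{\lfloor19k^2/p\rfloor+p}{p}\le Ck^2\Big(\frac{20ek^2}{p^2}\Big)^p.
\]

For $1\le p\le k$ we have $\log(2k)\le3p\log(2k/p)$. Thus stage $p$ contributes $O(p\log(2k/p))$ to $\log M$ if $p\le k$, and $O(k)$ if $p>k$. Summing over the powers of two up to $n$ gives $O(k\log(2n/k))$ when $k\le n$, and $O(n\log(2k/n))$ when $k>n$. By \eqref{binom}, both are $O(B(n,k))$.

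$(b)$ Extend $g$ to $[1,h]$ by linear interpolation in the variable $\log t$. The extension is $1$-Lipschitz in this variable. Put $\eta:=D/3$ and record $\lfloor g(he^{-j\eta})/\eta\rfloor$ for the integers $0\le j\le\eta^{-1}\log h$. The first record has $O(1)$ possible values, and each later one differs from its predecessor by at most one. Every point of $[1,h]$ is within logarithmic distance $\eta$ of a recorded point. Hence two functions with the same records differ by at most $3\eta=D$.
\end{proof}

\begin{proof}[Proof of Proposition\,\ref{pr:upper}.]
Consider an instance of rank $r\le n$. We may assume $r\ge2$. Put $h:=\lfloor r/2\rfloor$ and $\zeta:=\tr(b-a)/r$. For each point $x$ of the list in Proposition\,\ref{pr:finite}, write $\lambda(x-a)=\zeta\one+v$. The vector $v$ is nonincreasing and has sum zero. If there are points with $v=0$, keep one of them.

For $v\ne0$, the partial sums $T_v(i):=v_1+\dots+v_i$ form a concave sequence on $\{0,\dots,r\}$ that vanishes at both ends and is positive in between. Hence
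\[
\frac{r-j}{r-i}\le\frac{T_v(j)}{T_v(i)}\le\frac ji\qquad(1\le i\le j<r).
\]
If $j\le h$, the left side is at least $i/j$. If $(i,j)=(h,r-h)$, the ratio lies in $[1/2,2]$. The sequence $i\mapsto T_v(r-i)$ has the same properties, and the logarithm of a positive concave sequence is concave. It follows that both sequences
\[
i\mapsto\log\frac{T_v(i)}{T_v(h)},\qquad i\mapsto\log\frac{T_v(r-i)}{T_v(h)}\qquad(1\le i\le h)
\]
belong to $\GG$. Group the points according to the classes of these two sequences in Lemma\,\ref{lem:entropy}. From each of the at most $M^2$ groups, keep a point with least $T_v(h)$ for minimization, or with greatest $T_v(h)$ for maximization.

Suppose that $v$ and $v'$ come from the same group and $T_v(h)\le T_{v'}(h)$. Then $T_v\le e^DT_{v'}$, that is, $v\prec e^Dv'$. Since $\zeta\one\prec\zeta\one+v'$, every permutation invariant norm $f$ satisfies
\[
f(\zeta\one+v)\le f\big(e^D(\zeta\one+v')-(e^D-1)\zeta\one\big)\le(2e^D-1)\,f(\zeta\one+v').
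\]
The points kept therefore form a $(2e^D-1)$-list with at most $M^2+1$ elements. For $(a)$ take $D=1/(4k^2)$, so that $2e^D-1\le1+k^{-2}$. For $(b)$ take $D=\log\frac{\alpha+1}2\ge\frac12\log\alpha\ge\frac14$.
\end{proof}

\end{document}
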